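# Root Causal Inference When the Causal Variants Are Not Genotyped

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that learn gene networks from genotypes usually treat the measured variants as the causal ones. When they are only markers in linkage disequilibrium (LD) with the causal variants, the missing genotype becomes a confounder with exponentially many states. We prove that the causal graph, all interventional distributions and the root causal effects can still be identified without knowing the LD. We study acyclic nonparametric models with independent errors. Every gene has finitely many causal variants, at least one of which is its own, and the mechanisms obey two linear independence conditions. Pleiotropy is allowed under a non-resonance condition that cannot be dropped. Identification holds whenever the table of markers against causal genotypes has full column rank. Real analytic mechanisms need far less. If each gene and the phenotype have at most $k$ causal variants, lying in one LD block, then $k+1$ markers per block suffice for almost every LD pattern, however many genes share a block. This count cannot be lowered in general, because $k$ markers can leave every causal order compatible with the data. All results concern the population distribution.

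## 1 Introduction

A root causal gene is a point at which a genetic or environmental disturbance enters the transcriptome on its way to disease. Strobl and Gamazon [1] showed how to find such genes from observational data. Their TWRCI algorithm assigns each variant to the gene that it acts on, recovers the causal graph and computes a conditional root causal effect (CRCE) for each patient. Its guarantee assumes that the causal variants are among those measured and that each has a single target. It also excludes certain forms of LD through an exchangeability condition.

Many causal variants are never measured. A marker may then tag the variants of several neighboring genes, and the untyped variants confound those genes even after adjustment for all markers. One gene regulating another, two linked variants and one pleiotropic variant can all produce the same associations. This is a central obstacle in transcriptome-wide association studies and Mendelian randomization [2,3].

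Existing theory does not remove the obstacle. Network methods for untyped loci use linear Gaussian models of experimental crosses [4]. Methods that allow hidden confounding need valid instruments and linear gene effects [5,6], or special conditions on heteroscedasticity [7]. Recent nonlinear methods with unknown targets observe the environment and assume no confounding [8]. Proximal inference needs a known graph and two proxies, each with as many values as the confounder [9,10]. Markers are in general valid proxies only for the entire hidden genotype, which has $3^{kp}$ values when $p$ variables have $k$ variants each.

We establish four results.

1. We give an algorithm, Marker-based Root Causal Inference (MRCI), that recovers the graph, all interventional distributions and the CRCEs without observing any causal variant. It assumes acyclicity, independent errors, a private variant for each gene, relevance, rank faithfulness and sufficiently informative markers.

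2. We show that, for analytic mechanisms and almost every LD pattern, the number of markers needed per LD block does not grow with the number of genes. We also give a matching impossibility result.

3. We allow any pattern of additional pleiotropic variants under a non-resonance condition, and we show that identification can fail without it.

4. We distinguish causation, linkage and pleiotropy for every pair of genes when the marker table has full column rank.

## 2 Results

### 2.1 Overview of MRCI

#### 2.1.1 Setup

We observe markers $M$, expression levels and a phenotype $Y$. The hidden causal variants of gene $i$ place each person in one of $K_i$ *genotype classes*, and each class has its own mechanism for that gene. The classes of different genes may depend on each other and on $M$. We do not know the graph, the mechanisms, the numbers $K_i$ or the LD. Methods 4.2 lists the assumptions used throughout this section.

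#### 2.1.2 Ordering by Rank

Once we condition on the upstream genes, the law of gene $i$ is a mixture of $K_i$ components, and the markers only change the weights. The resulting laws therefore span at most $K_i$ dimensions. A gene with a parent outside the conditioning set also inherits the genetic variation of that parent and spans more. MRCI repeatedly selects the gene with the smallest dimension (Methods 4.4.1).

#### 2.1.3 Separating Mechanisms from LD

The main difficulty arises after the order is known. Consider $X_1\to X_2$. The joint density, viewed as a vector indexed by the marker values, factors as
$$q(x_1,x_2)=\Phi(x_1)\,u_2(x_1,x_2).$$
The vector $u_2$ lists the mechanisms of $X_2$, and the matrix $\Phi$ carries the LD. The data reveal the column space of $\Phi(x_1)$. This seems to leave an arbitrary change of basis at every $x_1$, which could absorb the causal effect.

However, the entries of $\Phi$ are linear combinations of the mechanisms of $X_1$, whose span we have already learned. We prove that this restriction forces the change of basis to be constant. For almost every LD pattern and analytic mechanisms, one more row than columns is enough. The argument continues along the whole order (Methods 4.4.2).

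#### 2.1.4 Causal Effects

A constant change of basis leaves the hidden genotypes ambiguous, but it cancels from the g-formula. MRCI thus obtains every interventional distribution, and hence the CRCEs, without reconstructing a causal variant (Methods 4.4.3).

### 2.2 One extra marker suffices

Let $K=\max_iK_i$. Theorem 1 applies to any marker table of full column rank. For analytic mechanisms, it also applies to almost every table with $K+1$ marker configurations per block. The latter statement remains true within hidden Markov models of LD with at least $2K$ states.

Theorem 2 gives the converse. Suppose there is one block, every variable has $K$ classes, the densities are bounded and the table is strictly positive. Then $K$ marker configurations are compatible with every ordering of the genes. For example, let each variable have one causal variant with three genotypes. One marker then identifies no edge, while two markers identify the entire network for almost every LD pattern.

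### 2.3 Causation, linkage and pleiotropy

MRCI also recovers the marker scores that predict each gene's own causal variants. With a table of full column rank, it decides whether two genes share an untyped variant (Corollary 1). The graph separately decides whether one regulates the other.

Pleiotropy does require an extra condition. An untyped pleiotropic variant with exactly additive effects and Gaussian errors can defeat nonparametric identification, however many markers we use (Proposition 2). Generic dominance and interaction effects restore it (Proposition 1).

## 3 Discussion

Root causal inference does not require measuring the causal variants. Under our assumptions, it suffices that each gene has finitely many genotype classes and that the markers vary slightly more than those classes do.

Several ingredients come from earlier work. The single-target model and the CRCE are from [1]. Ranks count mixture components in [11], and an excluded variable determines mixture components up to linear recombination in [12]. Recovering a polynomial matrix from its column spaces is the subject of minimal bases [13], which suggested the proof of Lemma 2. Basis-free formulas for hidden-state models appear in spectral learning [14]. Proving generic identifiability from one witness is standard [15]. The closest causal results concern mixtures of Bayesian networks [16,17]. They use a sparse graph and a limited number of latent classes to recover effects or a Markov equivalence class. Our graph may be complete, the hidden state space grows exponentially with it, and every edge is oriented.

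The results have limits. They give no finite-sample guarantee, and we report no experiments. Proposition 3 shows that the inverse problem is locally stable, but weak LD will make its constants large. The statement about two markers is therefore a threshold for identification and should not guide study design. The linear systems in MRCI can have exponential size. We treat expression as measured exactly, as in the deep sequencing limit of [1], and we exclude cycles and non-genetic confounders. Finally, relevance allows a binary phenotype at most two genotype classes of its own.

## 4 Methods

### 4.1 Background and Notation

The *nodes* are real-valued genes $X_1,\dots,X_{p-1}$ and a phenotype $X_p=Y$, which is real or finite-valued. Densities are taken with respect to Lebesgue or counting measure. The nodes form a directed acyclic graph $\mathbb G$ in which $Y$ has no children.

A set $A$ of genes is *ancestral* if it contains the parents of its members. A gene outside $A$ is *ready* if its parents lie in $A$. A *stage* is a pair $(A,i)$ in which $A$ is ancestral and $i$ is ready, or in which $A$ contains all genes and $i=p$. We write $\mathbf 1$ for a vector of ones.

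### 4.2 Causal Modeling of Hidden Variants, Markers and Expression

An *admissible model* has the form
$$X_i=f_i(X_{\mathrm{pa}(i)},C_i,E_i),\qquad i=1,\dots,p. \tag{1}$$
The hidden class $C_i$ takes $K_i<\infty$ values, and the observed marker vector $M$ takes $R<\infty$ values. The joint law of $(M,C)$ is arbitrary. The errors are independent of each other and of $(M,C)$.

Each equation has a positive continuous density $u_{i,c}(x)$ for $X_i=x_i$, given the parents and $C_i=c$. We call these densities the *mechanisms* and collect them in $u_i(x)\in\mathbb R^{K_i}$. The graph contains $j\to i$ exactly when $j\ne i$ and $u_i$ depends on $x_j$.

Define the multilinear map
$$\Lambda[v_1,\dots,v_p]_m=\sum_c\mathbb P(M=m,C=c)\prod_iv_{i,c_i}.$$
The observed density of $(M,X)$ is the vector
$$q(x)=\Lambda[u_1(x),\dots,u_p(x)]\in\mathbb R^R. \tag{2}$$
Replacing $u_j$ by $\mathbf 1$ for all $j\in J$ gives the density of $(M,X_{-J})$ under $\mathrm{do}(X_J=x_J)$ [18]. If $A$ is ancestral, replacing $u_j$ by $\mathbf 1$ for all $j\notin A$ gives the marginal density $q_A$.

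In the true model, the classes come from a causal genotype $S=(S_1,\dots,S_p,W)$. The *private genotype* $S_i$ acts only on node $i$. It has at least two values when $i$ is a gene. The vector $W$ lists the pleiotropic variants, if any, and $W_i$ lists those acting on node $i$. Thus $C_i=(S_i,W_i)$. We let $s$ range over all combinations of values, write $c_i(s)$ for the resulting class, and define the *LD table*
$$\pi(m,s)=\mathbb P(M=m,S=s).$$
A typed causal variant simply belongs to both $M$ and $S$. We set $K=\max_iK_i$ and impose four assumptions.

**Assumption 1 (relevance).** For each node and almost every value of its parents, its $K_i$ mechanisms are linearly independent functions of $x_i$.

**Assumption 2 (rank faithfulness).** Let $A$ be ancestral and let $i\notin A$ be a gene that is not ready. Then there are a ready gene $j$ and a value $x_A$ such that the laws of $X_i$ given $X_A=x_A$ and $S=s$ span more than $\max(K_i,K_j)$ dimensions as $s$ varies.

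**Assumption 3 (pleiotropy).** At least one of the following holds.

- *Single targets.* There are no pleiotropic variants.
- *Non-resonance.* Let $P$ be a nonzero polynomial in groups of variables $z_j\in\mathbb R^{K_j}$, one for each gene, that is homogeneous of degree at most $K+1$ in each group. Then $P(u_1(x),\dots,u_{p-1}(x))$ is not identically zero.

**Assumption 4 (markers).** At least one of the following holds.

- *Complete markers.* The columns of $\pi$ are linearly independent.
- *Few markers.* The gene mechanisms are real analytic. The markers and variants split into one or more independent blocks, so that $\pi=\bigotimes_b\pi_b$, and all variants of any one node lie in the same block. Every block has at least $K+1$ marker configurations. The parameters of the $\pi_b$ avoid a Lebesgue null set that depends on the mechanisms.

In the last condition, each $\pi_b$ may range over all probability tables. It may instead range over the hidden Markov models with $H\ge2K$ states and free, site-specific transition and emission probabilities. The *sites* are the markers, the pleiotropic variants and the private genotypes, in any order. Taking a single block imposes no independence.

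Markers are complete if $M=S$ and every genotype occurs. They remain complete if each variant is seen through its own independent, invertible noise channel, however weak. Assumptions 1–3 can be met for every graph and every pattern of pleiotropy:

**Proposition 1.** *Let $X_i=g_i(X_{\mathrm{pa}(i)})+\mu_i(C_i)+E_i$ with continuous $g_i$ and nondegenerate Gaussian errors. Relevance holds when each $\mu_i$ is injective, and non-resonance holds for almost every $\mu$. Suppose further that the $g_i$ are linear and every ancestor has a nonzero total effect on each of its descendants. Then rank faithfulness holds for almost every $\mu$, and for all injective $\mu_i$ under single targets.*

All proofs appear in the Supplementary Materials.

### 4.3 Conditional Root Causal Effects

Let $D$ consist of the parents of gene $i$ and any chosen markers. When the expectations exist, define
$$\Gamma_i(x_i,d)=\mathbb E\big(Y\mid\mathrm{do}(X_i=x_i),D=d\big)-\mathbb E(Y\mid D=d). \tag{3}$$
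We evaluate $\Gamma_i$ at a patient's own values. Suppose the variants are typed and have single targets, and $D$ includes the variants of all other nodes. Then $D$ blocks every back-door path, and (3) takes the form $\mathbb E(Y\mid X_i,D)-\mathbb E(Y\mid D)$ used in [1]. With untyped variants that regression is generally confounded, whereas (3) keeps its causal meaning.

### 4.4 Algorithm

#### 4.4.1 Causal Order

Let $A$ be ancestral and let $i\notin A$ be a gene. For fixed $x_A$, the density $q_{A\cup i}(x_A,\cdot)$ defines $R$ measures on the real line. We use the version that is continuous in $x_A$ in total variation. Let $\rho_i(A)$ be the maximum over $x_A$ of the dimension of their span.

**Lemma 1.** *Under Assumptions 2 and 4, every ready gene $j$ has $\rho_j(A)\le K_j$. Every gene $i\notin A$ that is not ready has $\rho_i(A)>\max(K_i,K_j)$ for some ready gene $j$.*

Every minimizer of $\rho_i(A)$ is therefore ready.

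#### 4.4.2 Mechanisms

Fix a stage $(A,i)$. Let $\mathcal U$ be the span of all products $\prod_{j\in A}u_{j,c_j}$, with the empty product equal to one. Write $z^s(x_A)=\prod_{j\in A}u_{j,c_j(s)}(x_A)$. Then
$$q_{A\cup i}=\Phi\,u_i,\qquad\Phi_{mt}(x_A)=\sum_{s:\,c_i(s)=t}\pi(m,s)\,z^s(x_A). \tag{4}$$
The matrix $\Phi$ has size $R\times K_i$, and its entries lie in $\mathcal U$. Define
$$\mathcal V=\Big\{a\in\mathcal U^R:\ a(x_A)\in\operatorname{span}_{x_i}q_{A\cup i}(x_A,x_i)\text{ for almost every }x_A\Big\}. \tag{5}$$
This space depends only on $\mathcal U$ and the observed law. The next lemma is the core of the paper.

**Lemma 2.** *Under Assumptions 1, 3 and 4, at every stage $\Phi(x_A)$ has rank $K_i$ almost everywhere and $\mathcal V=\{\Phi\gamma:\gamma\in\mathbb R^{K_i}\}$.*

#### 4.4.3 Interventions

**Lemma 3.** *Assume relevance, and let $\hat u_i=T_iu_i$ for constant invertible matrices $T_i$. There is a unique multilinear map $\hat\Lambda$ with $q=\hat\Lambda[\hat u_1,\dots,\hat u_p]$. Put $\omega_j=\int\hat u_j\,dx_j$. Replacing $\hat u_j$ by $\omega_j$ for all $j\in J$ gives the density of $(M,X_{-J})$ under $\mathrm{do}(X_J=x_J)$.*

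**Algorithm 1** Marker-based Root Causal Inference (MRCI)

**Input:** the law of $(M,X)$. **Output:** the graph, interventional distributions and CRCEs.

1. Set $A=\emptyset$ and repeat Lines 2–6 until all nodes have been processed.
2. Choose a gene $i\notin A$ that minimizes $\rho_i(A)$. If no gene remains, choose $i=p$.
3. Let $\mathcal U$ be the span of the products $\prod_{j\in A}\hat u_{j,c_j}$.
4. Place a basis of the space (5) in the columns of $\hat\Phi$.
5. Let $\hat u_i$ be the continuous solution of $\hat\Phi\hat u_i=q_{A\cup i}$.
6. Draw $j\to i$ for each $j\in A$ on which $\hat u_i$ depends. Add $i$ to $A$.
7. Compute $\hat\Lambda$, the interventional distributions and (3) by Lemma 3.

#### 4.4.4 Identification

**Theorem 1.** *Under Assumptions 1–4:*

1. *MRCI returns $\mathbb G$, the numbers $K_i$, the law of $(M,X_{-J})$ under every intervention $\mathrm{do}(X_J=x_J)$, and the CRCEs.*
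2. *Every admissible model with the same observed law and at most $K_i$ classes at each node $i$ has the same graph and the same interventional distributions. This rival model need not satisfy any of Assumptions 1–4.*

The algorithm also annotates. For a set $J$ of nodes, let $\mathcal P_J$ be the span of the functions $m\mapsto\mathbb P(M=m,C_J=c)$. Dividing $\mathcal P_{\{i\}}$ by $\mathbb P(M=m)$ gives the marker scores $\mathbb E(\varphi(C_i)\mid M)$ for all functions $\varphi$.

**Corollary 1.** *Under Assumptions 1–4, every $\mathcal P_J$ is identified. With complete markers, nodes $i$ and $j$ share a causal variant if and only if $\dim\mathcal P_{\{i,j\}}<K_iK_j$.*

#### 4.4.5 Sharpness and Stability

**Theorem 2.** *Suppose the mechanisms are bounded, $\pi$ is strictly positive and $R\le\min_iK_i$. For every ordering of the genes, some admissible model with that causal order has the same observed law. It has $R$ classes per node, single targets and a strictly positive LD table.*

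With one block and equal $K_i$, the threshold $R=K+1$ in Theorem 1 is therefore exact. Assumption 3 cannot be deleted either:

**Proposition 2.** *There is a linear Gaussian model with one pleiotropic variant that satisfies Assumptions 1 and 2 and has complete markers, but for which the second conclusion of Theorem 1 fails.*

**Proposition 3.** *Under Assumptions 1–4, the value of an interventional density at almost any point is a rational function of finitely many values of the observed marginal densities. The formula may depend on the model, and its denominator is nonzero at the true values. Small errors in these values therefore propagate at most linearly.*

## 5 Supplementary Materials

### 5.1 Witnesses

A *product array* is a real array that factors over the sites of a block. A *witness* is a tuple $(\pi_b)$ in which every $\pi_b$ is a sum of at most $2K$ product arrays. Negative entries are allowed.

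**Lemma 4.** *Let $P$ be a polynomial that is homogeneous in each $\pi_b$ and nonzero at some witness. Then $P\ne0$ for almost every parameter value in the families of Assumption 4.*

*Proof.* The tables are polynomials in the free parameters. If $P$ vanishes on a set of positive measure, it therefore vanishes on the whole closed parameter set.

Both families contain every mixture of $2K$ product distributions. For the hidden Markov family, take identity transition matrices. By homogeneity, $P$ vanishes whenever every $\pi_b$ is a sum of $2K$ product arrays with positive factors. It is a polynomial in those factors, so it vanishes for all real factors. This contradicts the existence of the witness. $\square$

We apply Lemma 4 finitely many times. The union of the resulting null sets is the exceptional set in Assumption 4.

### 5.2 Proofs

**Proof of Lemma 1.** Let $h_s(\cdot\mid x_A)$ be the law of $X_i$ given $X_A=x_A$ and $S=s$. It is a marginal of the probability density $\prod_{l\notin A}u_{l,c_l(s)}$, so Scheffé's lemma makes it continuous in $x_A$ in total variation. The $R$ measures that define $\rho_i(A)$ are
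$$\sum_s\pi(m,s)\,z^s(x_A)\,h_s(\cdot\mid x_A). \tag{6}$$
If $i$ is ready, then $h_s$ depends on $s$ only through $c_i(s)$. Hence $\rho_i(A)\le K_i$.

Otherwise, take $j$ and $x_A$ from Assumption 2 and put $n=\max(K_i,K_j)+1$. Choose genotypes $s^1,\dots,s^n$ whose laws $h_{s^l}$ are linearly independent.

With complete markers, $\pi$ has a left inverse, and every $z^s$ is positive. The measures (6) then span all of the $h_s$, so $\rho_i(A)\ge n$.

With few markers, note that $n\le K+1\le2K$. Label $n$ marker configurations in each block by $1,\dots,n$. Let $\pi_b$ put unit mass on each pair consisting of configuration $l$ and the restriction of $s^l$ to block $b$. This is a witness. Row $(l,\dots,l)$ of (6) equals $z^{s^l}h_{s^l}$, so these $n$ rows are independent. Evaluating them on $n$ suitable Borel sets gives a nonzero determinant. That determinant is a polynomial, homogeneous in each $\pi_b$, and Lemma 4 applies. $\square$

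**Proof of Lemma 2.** By relevance, the vectors $u_i(x_A,x_i)$ span $\mathbb R^{K_i}$ as $x_i$ varies, for almost every $x_A$. The span in (5) is thus the column space of $\Phi(x_A)$ almost everywhere. In particular, $\mathcal V$ contains every constant combination of the columns. It remains to prove the rank statement and the reverse inclusion.

Label two values of each gene's private genotype 0 and 1. Call a variable $z_{j,c}$ *low* if its private genotype is 0 and *high* if it is 1.

*Part I: complete markers.* Write $\Phi=\pi Z$, where $Z_{st}=z^s$ if $c_i(s)=t$ and $Z_{st}=0$ otherwise. The columns of $Z$ are nonzero and have disjoint supports. Hence $\Phi$ has rank $K_i$ everywhere.

Let $a\in\mathcal V$. By continuity, $a=\Phi\gamma$ everywhere for a continuous vector function $\gamma$. Applying a left inverse of $\pi$ gives
$$\gamma_tz^s\in\mathcal U\quad\text{whenever }c_i(s)=t. \tag{7}$$

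Under single targets, the functions $z^s$ with $c_i(s)=t$ span $\mathcal U$. Multiplication by $\gamma_t$ is therefore a linear operator on $\mathcal U$. By the Cayley–Hamilton theorem, its characteristic polynomial $\chi$ satisfies $\chi(\gamma_t)z^s=0$. Since $z^s>0$, the function $\gamma_t$ takes finitely many values. It is continuous on a connected domain, so it is constant.

Under non-resonance, choose $s$ and $s'$ with class $t$ at node $i$, such that every gene in $A$ has private genotype 0 in $s$ and 1 in $s'$. By (7), $\gamma_tz^s=P(u)$ and $\gamma_tz^{s'}=P'(u)$ for multilinear polynomials $P$ and $P'$. The identity $Pz^{s'}=P'z^s$ has degree two in each group, so it holds between polynomials. The monomials $z^s$ and $z^{s'}$ are coprime, so $z^s$ divides $P$. The two have equal degree, and $\gamma_t$ is constant.

*Part II: few markers.* For any real arrays $(\pi_b)$, define $\Phi$ by (4). Let $L_\pi$ be the linear map that sends $a\in\mathcal U^R$ to the list of all minors of order $K_i+1$ of $[\Phi,a]$. These minors are functions of $x_A$.

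*Step 1: one witness suffices.* Suppose that, at some witness, $\Phi$ has rank $K_i$ at one point and $\dim\ker L_\pi=K_i$.

The first property says that a minor of $\Phi$ at that point is nonzero. The second says that $L_\pi$ has rank $R\dim\mathcal U-K_i$. Evaluating the output of $L_\pi$ at finitely many points gives a matrix with a nonzero minor of that order. Both minors are polynomials that are homogeneous in each $\pi_b$. By Lemma 4, both are nonzero for almost every parameter value.

For such a value, analyticity gives $\Phi$ rank $K_i$ almost everywhere. It follows that $\mathcal V=\ker L_\pi$, which has dimension at most $K_i$. The columns of $\Phi$ are $K_i$ independent elements of this space, so they span it.

*Step 2: the witness.* For each $j\in A$, we will choose two real vectors $\phi_j^-$ and $\phi_j^+$ indexed by the values of $S_j$. A *minus term* is a product array with factor $\phi_j^-$ at every $S_j$ with $j\in A$ in its block, and a point mass at every other site. A *plus term* uses $\phi_j^+$ instead.

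In the block of node $i$, label $K_i+1$ marker configurations $0,\dots,K_i$. For each class $t=1,\dots,K_i$, place a minus term in row $t-1$ and a plus term in row $t$. Choose their point masses so that $C_i=t$. In every other block, place a minus term in row 0 and a plus term in row 1. Each block uses at most $2K$ terms.

In (4), each term contributes a product of factors $\sum_{s_j}\phi_j^\pm(s_j)\,u_{j,(s_j,w_j)}$ over the genes of $A$ in its block. Let $f_t$ and $g_t$ be the contributions of the minus and plus terms of class $t$. Let $F$ and $G$ be the products of the minus and plus contributions of the other blocks. Empty products equal one.

Set $\gamma_0=\gamma_{K_i+1}=0$. For $t=1,\dots,K_i$, the entries of $\Phi\gamma$ include
$$a_t^-=F\,(f_t\gamma_t+g_{t-1}\gamma_{t-1}),\qquad a_t^+=G\,(g_t\gamma_t+f_{t+1}\gamma_{t+1}). \tag{8}$$
The rows $a_t^-$ form a triangular matrix with diagonal entries $Ff_t$. These will be nonzero functions whose product is nonzero somewhere, so $\Phi$ has rank $K_i$ at some point. We now show that every $a\in\ker L_\pi$ equals $\Phi\gamma$ for a constant $\gamma$.

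*Step 3: non-resonant mechanisms.* Let $\phi_j^-$ and $\phi_j^+$ be the point masses at 0 and 1. Then $F$ and the $f_t$ are monomials in low variables, while $G$ and the $g_t$ are monomials in high variables.

Represent $a\in\ker L_\pi$ by multilinear polynomials. The minors of $[\Phi,a]$ have degree $K_i+1\le K+1$ in each group, so they vanish as polynomials. Cramer's rule gives $a=\Phi\gamma$, where each $\gamma_t$ is a rational function that is homogeneous of degree zero.

Solve the equations for $a_t^-$ in increasing order of $t$. This shows that each $\gamma_t$ has a denominator that is a monomial in low variables. Solve the equations for $a_t^+$ in decreasing order. This shows that it also has a denominator that is a monomial in high variables. The two denominators are coprime, so $\gamma_t$ is a polynomial. It has degree zero and is therefore constant.

*Step 4: single targets.* Number $A$ as $1,\dots,n$ in a causal order. By relevance and analyticity, the Wronskian of the entries of $u_j$ with respect to $x_j$ is not identically zero. Choose a point $x^\circ$ at which all $n$ Wronskians are nonzero. The span of the entries of $u_j$ then has a basis $v_{j,0},\dots,v_{j,K_j-1}$ such that
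$$\partial_{x_j}^{\,l}v_{j,r}(x^\circ)=\delta_{lr},\qquad0\le l,r<K_j.$$

For a nonzero analytic function, let $\operatorname{ord}$ be the lexicographically smallest exponent in its Taylor series at $x^\circ$, comparing the exponent of $x_1$ first. This order is additive under multiplication, so it extends to quotients, with values in $\mathbb Z^n$. A sum of two terms of different orders has the smaller order.

The function $v_{j,r}$ depends only on $x_1,\dots,x_j$. It vanishes to order exactly $r$ in $x_j$ when the earlier coordinates are fixed at $x^\circ$. Its order is therefore $r$ times the $j$th unit vector. The products $\prod_jv_{j,r_j}$ span $\mathcal U$ and have the distinct orders $(r_1,\dots,r_n)$. Consequently,
$$0\le\operatorname{ord}h\le e:=(K_1-1,\dots,K_n-1)\quad\text{for all nonzero }h\in\mathcal U. \tag{9}$$

Let $\phi_j^-$ and $\phi_j^+$ be the coefficient vectors of $v_{j,0}$ and $v_{j,K_j-1}$. Then $f_t=f$ and $g_t=g$ do not depend on $t$, and
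$$\operatorname{ord}F=\operatorname{ord}f=0,\qquad\operatorname{ord}g\ge0,\qquad\operatorname{ord}(Gg)=e.$$

Let $a\in\ker L_\pi$. Cramer's rule gives $a=\Phi\gamma$, where the $\gamma_t$ are quotients of analytic functions. If $\operatorname{ord}\gamma_t=0$, subtracting a suitable constant makes $\gamma_t$ zero or raises its order. This changes $a$ only by a constant multiple of a column of $\Phi$. We may therefore assume that no $\gamma_t$ has order zero, and we must show that $\gamma=0$.

Suppose some $\gamma_t$ has negative order. Take the least $t$ that attains the smallest order. In $a_t^-$, the term $g\gamma_{t-1}$ is zero or has larger order than $f\gamma_t$. Hence $\operatorname{ord}a_t^-=\operatorname{ord}\gamma_t<0$, contrary to (9).

Every nonzero $\gamma_t$ thus has positive order. If one exists, take the greatest such $t$. Then $a_t^+=Gg\gamma_t$ has order greater than $e$, again contrary to (9). Hence $\gamma=0$. $\square$

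**Proof of Lemma 3.** We first show that the products $\prod_iu_{i,c_i}$ are linearly independent. Suppose a linear combination vanishes, and group its terms by the class of the last node in a causal order. The coefficient of each group depends only on earlier nodes. Relevance forces each coefficient to vanish almost everywhere, and hence everywhere by continuity. Induction on the number of nodes proves independence.

The products of the entries of the $\hat u_i$ are then independent as well. The unique map is therefore
$$\hat\Lambda[v_1,\dots,v_p]=\Lambda[T_1^{-1}v_1,\dots,T_p^{-1}v_p].$$
Each mechanism integrates to one, so $\omega_j=T_j\mathbf 1$. Substituting $\omega_j$ into $\hat\Lambda$ is the same as substituting $\mathbf 1$ into $\Lambda$. $\square$

**Proof of Theorem 1.** For the first statement, assume inductively that $A$ is ancestral and that $\hat u_j=T_ju_j$ for all $j\in A$, with constant invertible $T_j$. Lemma 1 shows that Line 2 produces a stage. Line 3 produces the true space $\mathcal U$. By Lemma 2, $\hat\Phi$ has $K_i$ columns and equals $\Phi T_i^{-1}$ for a constant invertible $T_i$.

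The matrix $\Phi$ has full column rank almost everywhere, so the only continuous solution in Line 5 is $\hat u_i=T_iu_i$. This function depends on the same variables as $u_i$. Line 6 thus finds the parents of $i$, and the induction continues. Lemma 3 then gives the interventional distributions, which determine (3).

For the second statement, mark the rival's quantities with primes and follow its causal order, with $Y$ last. Assume inductively that the nodes processed so far form a set $A$ that is ancestral in $\mathbb G$. Assume also that $u_j'=T_ju_j$ for $j\in A$, with constant invertible $T_j$.

Let $i$ be the next node. The rival gives $q_{A\cup i}=\Phi'u_i'$, where $\Phi'$ has $K_i'\le K_i$ columns and entries in $\mathcal U$. If $i$ is a gene, then $\rho_i(A)\le K_i$, so $i$ is ready by Lemma 1. Thus $(A,i)$ is a stage.

For almost every $x_A$, the span of $q_{A\cup i}(x_A,\cdot)$ has dimension $K_i$ and lies in the column space of $\Phi'(x_A)$. Hence $K_i'=K_i$ and the two spaces coincide. The columns of $\Phi'$ are therefore independent elements of $\mathcal V$. Lemma 2 gives $\Phi'=\Phi T_i^{-1}$ for a constant invertible $T_i$, and so $u_i'=T_iu_i$.

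This completes the induction, and the graphs agree. By the uniqueness in Lemma 3, $\Lambda'=\hat\Lambda$ for these $T_j$. Since $\int u_j'\,dx_j=\mathbf 1$, the formula of that lemma is the rival's own g-formula. The interventional distributions agree as well. $\square$

**Proof of Corollary 1.** The space $\mathcal P_J$ is spanned by the vectors $\hat\Lambda[v_1,\dots,v_p]$ with $v_j$ arbitrary for $j\in J$ and $v_j=\omega_j$ otherwise. It is therefore identified.

The functions $m\mapsto\mathbb P(M=m,C_i=c,C_j=c')$ are sums over disjoint sets of columns of $\pi$. With complete markers, those corresponding to feasible pairs $(c,c')$ are independent, and the others vanish. All $K_iK_j$ pairs are feasible exactly when no variant acts on both nodes. $\square$

**Proof of Theorem 2.** Number the nodes in the desired order, with $Y$ last. We first check that every marginal of $q$ is continuous. For each genotype, the product of the mechanisms of the integrated nodes is a probability density in those nodes. It varies continuously in total variation with the remaining coordinates by Scheffé's lemma. The product of the other mechanisms is bounded and continuous, which gives the claim.

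Let $r_{i,m}$ be the density of $X_i$ given $X_1,\dots,X_{i-1}$ and $M=m$. Let $\bar r_i$ be its unweighted average over $m$, and put $\lambda=\min\pi/\max\pi$. The ratio of two entries of any marginal of $q$ is at least $\lambda$. Hence $r_{i,m}\ge\lambda^2\bar r_i$. For $0<\varepsilon<\lambda^2$, the functions
$$u'_{i,c}=\frac{r_{i,c}-\varepsilon\bar r_i}{1-\varepsilon},\qquad c=1,\dots,R,$$
are positive continuous conditional densities. Quantile transforms realize them as equations of the form (1).

Keep the law of $M$. Given $M=m$, draw the classes independently, with
$$\mathbb P(C_i'=c\mid M=m)=(1-\varepsilon)\,\delta_{cm}+\varepsilon/R.$$
The resulting table is strictly positive. Averaging $u'_{i,c}$ with these weights gives $r_{i,m}$. The density of $X$ given $M=m$ is thus $\prod_ir_{i,m}$, which is the observed density. $\square$

**Proof of Proposition 1.** Gaussian densities with a common variance and distinct means are linearly independent. This proves relevance.

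Change coordinates to $e_j=x_j-g_j(x_{\mathrm{pa}(j)})$. Up to a common positive function and nonzero constants, the monomials of a fixed degree in each group become $\exp(\sum_j\lambda_je_j)$. Here $\lambda_j$ is the sum of the means $\mu_j(c)$ occurring in the monomial, divided by the error variance. Almost every $\mu$ has rationally independent entries. Distinct monomials then have distinct exponents and are linearly independent. This proves non-resonance.

Now let the $g_i$ be linear. If $i\notin A$ is not ready, it has a ready ancestor $j$. Given $x_A$ and $s$, the variable $X_i$ is Gaussian with a variance that does not depend on $s$. Up to a function of $x_A$, its mean is $\sum_{l\notin A}\tau_l\,\mu_l(c_l(s))$, where $\tau_l$ is the total effect of $l$ on $i$. We have $\tau_i=1$ and $\tau_j\ne0$, and it suffices to count distinct means.

Under single targets, varying $S_i$ and $S_j$ gives a sumset with at least $K_i+K_j-1>\max(K_i,K_j)$ elements. In general, the private variants provide at least $2\max(K_i,K_j)$ feasible pairs $(c_i,c_j)$. Different pairs give different linear forms in $\mu$, and hence different means for almost every $\mu$. $\square$

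**Proof of Proposition 2.** Take binary $S_1,S_2,W$, standard Gaussian errors and
$$X_1=2S_1+W+E_1,\qquad Y=X_1+2S_2+W+E_2.$$
Let $\pi$ be any strictly positive table with independent columns. Relevance holds, and rank faithfulness is vacuous because there is one gene. The function $\mathbb E(Y\mid\mathrm{do}(x_1))-x_1$ is constant.

The first mechanism is proportional to $\varphi_w\psi_{s_1}$, where $\varphi_w=e^{wx_1}$ and $\psi_{s_1}=e^{2s_1x_1-x_1^2/2}$. For $\varepsilon>0$, define a rival by
$$u'_{1,(s_1,w)}\propto(\varphi_w+\varepsilon\varphi_{1-w})\,\psi_{s_1},\qquad u'_{2,(s_2,w)}=\frac{\varphi_w\,u_{2,(s_2,w)}+\varepsilon\varphi_{1-w}\,u_{2,(s_2,1-w)}}{\varphi_w+\varepsilon\varphi_{1-w}}.$$
Its density for genotype $(s_1,s_2,w)$ is a mixture, with constant weights, of the true densities for $(s_1,s_2,w)$ and $(s_1,s_2,1-w)$. The stochastic matrix $N$ of these weights tends to the identity as $\varepsilon\to0$. For small $\varepsilon$, the array $\pi'=\pi N^{-1}$ is therefore a positive probability table. It reproduces the observed law with the same numbers of classes.

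Each mechanism $u'_{2,(s_2,w)}$ puts all its weight on $u_{2,(s_2,1)}$ as $x_1\to\infty$, and on $u_{2,(s_2,0)}$ as $x_1\to-\infty$. The two limits of $\mathbb E'(Y\mid\mathrm{do}(x_1))-x_1$ thus differ by one. The rival has a different causal effect. $\square$

**Proof of Proposition 3.** Call $x_A$ *good* if relevance and the rank statement of Lemma 2 hold there, both at the current stage and at all earlier stages. Almost every point is good. Assume inductively that the values of the earlier $\hat u_j$ at good points have rational formulas of the stated kind.

At a good point, choose $K_i$ values of $x_i$ whose density vectors form a basis of the span in (5). Membership of $a(x_A)$ in that span is a linear condition on the coefficients of $a$, expressed by vanishing minors. Since $\mathcal U^R$ is finite-dimensional, finitely many good points cut out $\mathcal V$. Gaussian elimination, with pivots that are nonzero at the true values, gives rational formulas for a basis $\hat\Phi$.

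At good points we then have
$$\hat u_i=(\hat\Phi^\top\hat\Phi)^{-1}\hat\Phi^\top q_{A\cup i},\qquad\omega_i=(\hat\Phi^\top\hat\Phi)^{-1}\hat\Phi^\top q_A,$$
which completes the induction. The products in Lemma 3 are independent, so $\hat\Lambda$ solves a nonsingular linear system formed at finitely many good points. Lemma 3 now gives the required rational formula. A rational function is Lipschitz near any point where its denominator is nonzero. $\square$
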